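# DECIDING WHETHER AN UNTIED SOFTMAX HOPFIELD NETWORK HAS A CONSTANT-METRIC ENERGY IS ∀ℝ-COMPLETE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A softmax Hopfield network compares a query with stored keys and returns a weighted average of stored patterns. It is called *admissible* when this update is a concave–convex step on an energy in a constant metric. Recent work reduces admissibility in the Euclidean metric to a linear condition, provided that the pair sums of the keys are distinct and the patterns are distinct and not collinear. We show that no efficient test reaches much further, unless P = NP. Throughout, the data are rational, the dimension is part of the input, and admissibility is required on the whole space.

If each sum may be shared by just two pairs, deciding admissibility is coNP-hard. With unrestricted keys it is complete for the universal theory of the reals, both in the Euclidean metric and when the metric is free. It is also NP-hard to tell a network with an attracting cycle of period two from an admissible one. Hardness therefore holds for every weaker notion of energy that still forbids such cycles. Two further bounds are unconditional. The Jacobian eigenvalue test can need a query with exponentially many bits, and for one fixed list of keys in dimension six, no semidefinite program describes the patterns that are admissible in the Euclidean metric.

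## 1 INTRODUCTION

The classical guarantee for an associative memory is an energy that falls whenever the state moves (Hopfield, 1982). Softmax attention has such an energy when the patterns that it averages are also the keys that it scores (Ramsauer et al., 2021). Once keys and patterns are untied, the energy may or may not survive. Conditions under which a layer is still a gradient are known for auto-encoders, feedforward networks and attention (Im et al., 2016; Saremi, 2019; Smart et al., 2025).

Anonymous (2027) gives two tests for a constant-metric energy. The first reads the parameters. Suppose that the pair sums of the keys are distinct and that the patterns are distinct and not collinear. Then the map is admissible in the Euclidean metric exactly when the keys are a non-negative multiple of the patterns plus a common vector, a set called the *half-flat*. The second test probes the map, and rejects it if its Jacobian has a negative or non-real eigenvalue. The same paper finds two admissible families off the half-flat, both with repeated pair sums, and leaves that case open. This raises two questions. *How far can the hypothesis on pair sums be relaxed before every efficient test fails? Can an efficient test at least separate the maps with an energy from the maps that cycle?*

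The answer to the first question is that hardness begins at two pairs per sum. Repeated sums let one softmax draw several independent samples. Its output can then be the gradient of a difference of log-sum-exps, or of a polynomial in the weights of another softmax. All our hard instances are exact gradients, so the difficulty lies entirely in the convexity of the potential.

The answer to the second question is no, unless P = NP. We build an admissible map with polynomially many patterns and one attracting state for every set of vertices of a graph. We then attach one coordinate that oscillates at the states that encode a clique of a given size.

**Contributions.** The results concern rational data, admissibility on all of $\mathbb R^d$, and the worst case.

1. Admissibility is coNP-hard when at most two pairs of keys share a sum and the patterns are distinct and not collinear (Theorem 1).
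2. With unrestricted keys, it is $\forall\mathbb R$-complete (Theorem 2).
3. Every rational query at which the eigenvalue test succeeds can need $\Omega(2^d)$ bits (Corollary 1). For fixed keys, the patterns admissible in the Euclidean metric need not have a semidefinite description (Corollary 2).
4. Separating maps with an attracting two-cycle from admissible maps is NP-hard (Theorem 3).

The appendices contain complete proofs and discuss the closest earlier work.

## 2 SETTING: HEADS AND WHAT A TEST MUST DECIDE

**Heads.** A *head* has keys $\phi_\mu\in\mathbb R^d$, patterns $\xi_\mu\in\mathbb R^d$ and masses $w_\mu>0$, for $\mu=1,\dots,M$. Its retrieval map is

$$T(x)=\frac1{Z(x)}\sum_\mu w_\mu e^{\phi_\mu^\top x}\,\xi_\mu,\qquad Z(x)=\sum_\mu w_\mu e^{\phi_\mu^\top x}.$$

These are exactly the pattern readouts of splitting scores in Anonymous (2027). The inverse temperature is absorbed into the keys, and $\log w_\mu$ is the offset of the score. Unit masses give ordinary attention over a fixed context. Keys may repeat unless we say otherwise. As an input, a head is a list of rational numbers in binary.

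The *pair multiplicity* is the largest number of pairs $\{\mu,\nu\}$, $\mu\ne\nu$, with the same sum $\phi_\mu+\phi_\nu$. We write $\sigma(t)=e^t/(1+e^t)$ and $\operatorname{lse}(x)=\log\sum_ie^{x_i}$.

**Definition 1: Admissible head (Anonymous, 2027, with domain $\mathbb R^d$)**

For a symmetric positive-definite matrix $G$, a head is *$G$-admissible* if $GT=\nabla h$ for a convex $h:\mathbb R^d\to\mathbb R$. It is *admissible* if this holds for some $G$.

The energy $\frac12x^\top Gx-h(x)$ then falls at every step that moves the state. A head is $G$-admissible exactly when $GJ_T(x)$ is symmetric positive semidefinite for all $x$, where $J_T$ is the Jacobian.

**Witnesses.** A *witness* is a query at which $J_T$ has a negative or non-real eigenvalue. Since $J_T$ is similar to $G^{-1/2}(GJ_T)G^{-1/2}$, a head with a witness is not admissible.

**Lemma 1: Three ways to build a head**

(i) The sum of two heads with $M$ and $M'$ patterns is a head with $MM'$ patterns.

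(ii) If $T$ is a head, so is $x\mapsto\lambda B^\top T(Bx)+c$, for any scalar $\lambda$, matrix $B$ and vector $c$ of matching sizes.

(iii) Let $Z$ be a polynomial in $y_i=e^{x_i}$ with positive coefficients. If every monomial of a polynomial vector $P$ occurs in $Z$, then $P/Z$ is a head.

## 3 WHERE THE HALF-FLAT TEST STOPS

At pair multiplicity one, with distinct and non-collinear patterns, $\mathbf I$-admissibility means that $\phi_\mu=\lambda\xi_\mu+v$ for one $\lambda\ge0$ and one $v$ (Anonymous, 2027, Theorem 1 and Appendix B.2). This can be checked in polynomial time. The next multiplicity is already hard.

**Theorem 1: Two pairs per sum make admissibility coNP-hard**

A polynomial-time algorithm turns any 3-CNF formula into a head with distinct integer keys, distinct and non-collinear patterns, pair multiplicity two and a symmetric Jacobian. If the formula is unsatisfiable, the head is $\mathbf I$-admissible. If it is satisfiable, the head has a witness.

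*Proof sketch.* The keys are a set $\mathcal A$ with distinct pair sums, together with one translate of it along a coordinate $t$. The head is the gradient of

$$K\log Z_{\mathcal A}(x)-\log(1+e^{\delta t}),$$

that is, a tied Hopfield network plus one inhibitory sigmoid unit. The potential is convex if, at every query with $t=0$, the direction $e_t$ is a bounded combination of differences of keys of large weight. Each clause has keys that supply such a combination when all three of its literals are false. An unsatisfiable formula always offers a false clause, and a satisfying assignment offers none.

## 4 WHAT A COMPLETE TEST COSTS

### 4.1 A POTENTIAL THAT IS CONVEX EXACTLY WHEN A FORM IS NON-NEGATIVE

Let $r\ge1$, and let $C$ be an array with $r$ indices in $\{1,\dots,n\}$ and entries in $[-1,1]$. It defines the form $q(p)=\sum C_{i_1\dots i_r}p_{i_1}\cdots p_{i_r}$. For $(x,t)\in\mathbb R^n\times\mathbb R$ put

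$$h_q(x,t)=16^r\operatorname{lse}(x)+\log(1+e^t)-\sigma(t)\big(1-q(\operatorname{softmax}x)\big).\tag{1}$$

**Proposition 1: Admissibility encodes non-negativity on the simplex**

(i) The map $\nabla h_q$ is a head with $4n^{r+1}$ patterns and unit masses. Its keys have entries in $\{0,\dots,r+1\}$ and do not depend on $C$. Its patterns are affine in $C$.

(ii) If $q\ge-m$ on the probability simplex, with $0\le m\le1$, then $\nabla^2h_q(x,t)\succeq0$ wherever $q(\operatorname{softmax}x)\ge m$.

(iii) If $q$ is negative somewhere on the simplex, the head has a witness.

In particular, the head is admissible if and only if it is $\mathbf I$-admissible, if and only if $q\ge0$ on the simplex.

The coefficient $16^r$ does not depend on how close $q$ comes to zero. The equivalence therefore needs no gap, and the next three results rely on this.

### 4.2 THE EXACT COMPLEXITY

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the truth of an existential sentence over the ordered field of reals. The class $\forall\mathbb R$ consists of their complements. It contains coNP.

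**Theorem 2: Admissibility is $\forall\mathbb R$-complete**

Deciding whether a head is $\mathbf I$-admissible is $\forall\mathbb R$-complete, and so is deciding whether it is admissible. Both problems stay hard for heads with unit masses, keys in $\{0,\dots,5\}^d$ and a symmetric Jacobian.

*Proof sketch.* Non-negativity of a quartic form on the simplex is $\forall\mathbb R$-hard, and Proposition 1 transfers this to heads. For membership, the symmetric matrices $G$ that symmetrise $J_T$ form a computable subspace. A theorem of the alternative then removes the quantifier over $G$.

### 4.3 TWO UNCONDITIONAL LOWER BOUNDS

Unless $\mathrm{NP}=\exists\mathbb R$, some heads therefore have no short certificate of failure, in any fixed proof system that can be checked in polynomial time. For witnesses we need no such assumption.

**Corollary 1: Every witness can be exponentially long**

For every $d\ge6$ there is a head on $\mathbb R^d$, with $O(d^5)$ patterns and entries of $O(d)$ bits, that has a witness. Every rational witness of this head has a coordinate whose denominator has $\Omega(2^d)$ bits.

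For fixed keys and masses, the patterns that give an $\mathbf I$-admissible head form a convex cone. One might hope to design heads by semidefinite programming over it. A set is a *spectrahedral shadow* if it is a linear image of the solution set of a linear matrix inequality.

**Corollary 2: No semidefinite program describes the admissible patterns**

There is a list of 500 keys in $\mathbb R^6$, with repetitions and unit masses, whose cone of $\mathbf I$-admissible patterns is not a spectrahedral shadow.

## 5 AN ENERGY AGAINST AN ATTRACTING CYCLE

A witness does not force a cycle, so Theorems 1 and 2 leave room for a more generous notion of energy that is easy to test. To close this route, the dynamics must stay at the query where convexity fails. That query encodes an unknown solution, so every candidate solution must be an attracting state.

For $x\in\mathbb R^n$ and $R\ge1$, write $y_i=e^{x_i}$, $S=\sum_iy_i$ and $u=(S/R)^4$, and put

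$$f(x)=\sum_i\Big(\frac{y_i^3}3-\frac{3y_i^2}2+3y_i\Big),\qquad h_0(x)=\frac{f(x)}{(1+u)^2}+200R^3\log(1+u)-\sum_ix_i.\tag{2}$$

**Proposition 2: One admissible head imitates $n$ independent switches**

The function $h_0$ is convex on $\mathbb R^n$, and $\nabla h_0$ is a head with $O(n^{15})$ patterns. If $R\ge n$, then on $\{\max_ix_i\le\frac12\}$ the difference $\partial_ih_0(x)-(e^{x_i}-1)^3$ and its first partial derivatives are $O(n^4/R)$, with an absolute constant.

For large $n$, the scalar map $x\mapsto n(e^x-1)^3$ has attracting fixed points at $0$ and near $-n$. So $n\nabla h_0$ can hold any subset of $\{1,\dots,n\}$ once $R$ is a large enough power of $n$.

**Theorem 3: An energy cannot be told efficiently from an attracting cycle, unless P = NP**

A polynomial-time algorithm turns a graph and an integer $k\ge2$ into a head with a symmetric Jacobian. If the graph has no clique of size $k$, the head is $\mathbf I$-admissible. If it has one, the head has an attracting orbit of period two.

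Hence every property of heads that follows from $\mathbf I$-admissibility and excludes such an orbit is coNP-hard. This includes the existence of any function $E$ with $E(Tx)<E(x)$ whenever $Tx\ne x$.

*Proof sketch.* We add rescaled copies of (1) and (2), with $q$ the Motzkin–Straus form of the graph. Without a clique, both potentials are convex. With a clique, the second potential holds $x$ at a point where $q<0$. There the coordinate $t$ jumps far down, lands where its update is almost flat, and returns.

## 6 SCOPE AND OPEN QUESTIONS

The hard heads are structured, as the half-flat theorem requires. Our results limit tests that must be correct on every input, and they say nothing about typical trained heads. Theorem 1 uses unequal masses, while Theorems 2 and 3 use pair multiplicity above two. Theorems 1 and 2 concern the domain $\mathbb R^d$. Theorem 3 holds on every open convex domain that contains the patterns, because such a domain is invariant and contains the cycle.

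Two questions remain. We do not know whether the problem is already $\forall\mathbb R$-hard at pair multiplicity two. We also do not know its complexity in a fixed dimension with keys written in binary.

## A PROOFS FOR SECTIONS 2 AND 3

### A.1 Proof of Lemma 1

For (i), take keys $\phi_\mu+\phi'_\nu$, masses $w_\mu w'_\nu$ and patterns $\xi_\mu+\xi'_\nu$. The softmax over $(\mu,\nu)$ is the product of the two original distributions. For (ii), take keys $B^\top\phi_\mu$ and patterns $\lambda B^\top\xi_\mu+c$. For (iii), the keys are the exponents of $Z$ and the masses are its coefficients. Each pattern is the matching coefficient of $P$ divided by the mass. □

### A.2 Proof of Theorem 1

Let the formula have $n$ variables and $m\ge1$ clauses, each with three literal occurrences. We use a *variable coordinate* $e_i$ for each variable, a *private coordinate* $e_{C,l}$ for the $l$-th literal of each clause $C$, and a last coordinate $e_t$. Put $D=n+3m$. The last coordinate of a vector is its *height*, and the other $D$ form its *horizontal part*.

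**Step 1: the head.** The set $\mathcal A$ consists of the following vectors $a$, each with an offset $o_a$.

- The origin has offset $0$.
- Each literal occurrence gives $\ell_{C,l}=e_{C,l}-se_i$, with offset $-4$. Here $i$ is its variable, and $s=1$ for a positive literal and $s=-1$ for a negated one.
- Each clause gives $c_C=\ell_{C,1}+\ell_{C,2}+\ell_{C,3}+e_t$, with offset $-4$.
- Each horizontal coordinate $e$ and each $\gamma\in\{300,-100\}$ give two twin *guards*, $\gamma e$ and $\gamma e+je_t$. The number $j\in\{1,\dots,2D\}$ enumerates the choices $(e,\gamma)$. Both twins have offset $-5-|\gamma|$ if $e$ is a variable coordinate, and offset $-5$ otherwise.

Let $N=|\mathcal A|$ and $\delta=4D+1$. Let $b$ be the least even integer with $2^{b/2}>32N^2(300+2D)^2$, and let $K=8N\delta^22^{9b/2}$. For $a\in\mathcal A$ and $\varepsilon\in\{0,1\}$ the head has

$$\text{key }a+\varepsilon\delta e_t,\qquad\text{mass }2^{bo_a},\qquad\text{pattern }Ka-\varepsilon\delta e_t.$$

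All these data are computable in polynomial time. The keys are distinct because heights in $\mathcal A$ lie in $[0,2D]$. The patterns are distinct because $K>\delta$, and they are not collinear.

Write $t$ for the height of the query $x$. Under the softmax, $a$ and $\varepsilon$ are independent. Hence $T=\nabla h$ with

$$h(x)=K\log\sum_{a\in\mathcal A}2^{bo_a}e^{a^\top x}-\log(1+e^{\delta t}).$$

If $\operatorname{Var}_x$ denotes variance under the law of $a$, then

$$v^\top\nabla^2h(x)\,v=K\operatorname{Var}_x(v^\top a)-\delta^2\sigma'(\delta t)\,v_t^2.\tag{3}$$

**Step 2: the pair multiplicity.** We show that $a+a'$ determines the multiset $\{a,a'\}$ for $a,a'\in\mathcal A$.

Horizontal coordinates of non-guards have absolute value at most 3. Rounding the horizontal part of $a+a'$ to multiples of 100 therefore gives the sum of the guards' horizontal parts. This sum identifies those parts, since $0,300,-100,600,-200,200$ are distinct.

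What remains is a sum of a known number of non-guards. The private coordinates of a non-guard add up to $0$, $1$ or $3$, according to its type, so their total identifies the types. The private coordinates then identify the vectors themselves. In the case of one clause vector and one literal vector, the clause is the only one whose three coordinates are all positive.

So if $a+a'=\tilde a+\tilde a'$, we may assume that $a,\tilde a$ have equal horizontal parts, and likewise $a',\tilde a'$. If $a\ne\tilde a$, they are twins, and $a-\tilde a=\tilde a'-a'=\pm je_t$. Only one pair of twins has this $j$, so $a=\tilde a'$ and $a'=\tilde a$.

Since $\delta>4D$, the sum of two keys determines $\varepsilon+\varepsilon'$, and then $\{a,a'\}$. Two pairs of keys fit these data when $\varepsilon+\varepsilon'=1$ and $a\ne a'$, and at most one does otherwise.

**Step 3: an unsatisfiable formula gives a convex potential.** Moving the height of the query from $0$ to $t$ multiplies each probability on $\mathcal A$ by at least $e^{-2D|t|}$. A variance is the minimum over $c$ of the mean squared deviation from $c$, so it also shrinks by at most this factor. Moreover $\sigma'(\delta t)\le e^{-\delta|t|}$. By (3), it suffices to prove that at $t=0$

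$$\operatorname{Var}_x(v^\top a)\ge\frac{2^{-9b/2}}{8N}\,v_t^2.\tag{4}$$

Write $x=(b\log2)X$. The probability of $a$ is proportional to $2^{bs_a}$, where $s_a=a^\top X+o_a$ is its *score*. Put

$$\rho=\max\Big(\max_i(|X_i|-1),\ \max_{C,l}|X_{C,l}|\Big)\ge0.$$

Every non-guard has score at most $\max(0,6\rho-1)$, and some guard has score at least $100\rho-5$.

Suppose that a guard has the top score. So does its twin, and both have probability at least $1/N$. The variance is then at least $(jv_t)^2/(2N)$, which gives (4).

Otherwise the two score bounds force $\rho<1/6$, and the top score is $0$. Declare variable $i$ true when $X_i\ge0$. Some clause $C$ is false, so $sX_i\le0$ for each of its literals. The five vectors $0,\ell_{C,1},\ell_{C,2},\ell_{C,3},c_C$ then have scores at least $-4-3\rho\ge-9/2$. Each has probability at least $2^{-9b/2}/N$. In the identity

$$e_t=c_C-\ell_{C,1}-\ell_{C,2}-\ell_{C,3}+2\cdot0,$$

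the coefficients add up to $0$ and their squares add up to $8$. By Cauchy–Schwarz, the sum of $(v^\top a-c)^2$ over these five vectors is at least $v_t^2/8$, for every real $c$. This gives (4).

**Step 4: a satisfying assignment gives a witness.** Set $X_i=\pm1$ according to the assignment, and set all other coordinates to zero. Choose a true literal $l(C)$ in each clause, and let $v=e_t-\sum_Ce_{C,l(C)}$.

Then $v^\top a=0$ unless $a$ is a guard or a chosen literal vector. Those vectors have scores at most $-5$, and hence probabilities at most $2^{-5b}$. They satisfy $|v^\top a|\le300+2D$. Therefore

$$K\operatorname{Var}_x(v^\top a)\le8N^2\delta^2(300+2D)^2\,2^{-b/2}<\delta^2/4.$$

Since $\sigma'(0)=1/4$, expression (3) is negative. The symmetric matrix $J_T(x)$ has a negative eigenvalue. □

## B PROOFS FOR SECTION 4

### B.1 Proof of Proposition 1

Write $p=\operatorname{softmax}x$, $q=q(p)$ and $\sigma=\sigma(t)$. Note that $|q|\le1$.

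**Step 1: the head.** Index the patterns by $(i_0,\dots,i_r,\varepsilon,\varepsilon')\in\{1,\dots,n\}^{r+1}\times\{0,1\}^2$, with key $(e_{i_0}+\dots+e_{i_r},\ \varepsilon+\varepsilon')$. Under the softmax all indices are independent. Each $i_a$ has law $p$, and $\varepsilon,\varepsilon'$ have mean $\sigma$. Abbreviate $C_{i_1\dots i_r}$ to $C$, and take the pattern

$$\Big(16^re_{i_0}+\varepsilon C\sum_{a=1}^r(e_{i_a}-e_{i_0}),\quad\varepsilon-\varepsilon(1-\varepsilon')(1-C)\Big).$$

Since $\nabla_xp_i=p_i(e_i-p)$, its expectation is

$$\big(16^rp+\sigma\nabla_xq,\ \ \sigma-\sigma(1-\sigma)(1-q)\big)=\nabla h_q.\tag{5}$$

This proves (i).

**Step 2: the Hessian.** Fix $v\in\mathbb R^n$, and let $\mathrm D$ denote the derivative in $x$ along $v$. Put $\bar v_i=v_i-p^\top v$, $\varsigma^2=\sum_ip_i\bar v_i^2$ and $V=\sum_{a=1}^r\bar v_{i_a}$. At $x+\theta v$ the form equals $\mathbb E[Ce^{\theta V}]/\mathbb E[e^{\theta V}]$. Since $\mathbb EV=0$ and $\mathbb EV^2=r\varsigma^2$,

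$$\mathrm Dq=\mathbb E[CV],\qquad|\mathrm D^2q|=\big|\mathbb E[CV^2]-q\,\mathbb EV^2\big|\le2r\varsigma^2.\tag{6}$$

The second derivative of $h_q$ along $(v,s)$ is

$$16^r\varsigma^2+\sigma\,\mathrm D^2q+\sigma'\Big[2s\,\mathrm Dq+s^2\big(q+2\sigma(1-q)\big)\Big].\tag{7}$$

If $q$ is negative somewhere on the simplex, it is negative at an interior point. There (7) is negative for $v=0$, $s=1$ and $t$ sufficiently negative. This proves (iii).

**Step 3: a non-negative form is flat where it is small.** Suppose that $q\ge0$ on the simplex, and hence on the non-negative orthant. Evaluate it at the vector with entries $p_i(1+\theta\bar v_i)^2$. For $|\theta|\varsigma\le1$,

$$0\le\mathbb E\Big[C\prod_{a=1}^r(1+\theta\bar v_{i_a})^2\Big]\le q+2\theta\,\mathrm Dq+(4^r-1)\theta^2\varsigma^2.$$

The last step bounds each term of order at least two in $\theta$ by the matching term of $(1+|\theta|\varsigma)^{2r}$. It uses independence and $\mathbb E|\bar v_{i_a}|\le\varsigma$. Taking $|\theta|\varsigma=\sqrt q$, with the sign opposite to that of $\mathrm Dq$, gives

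$$|\mathrm Dq|\le\tfrac12\,4^r\varsigma\sqrt q.\tag{8}$$

If $q=0$ or $\varsigma=0$, then $\mathrm Dq=0$, and (8) still holds.

**Step 4: part (ii).** Apply (8) to the array $(C+m)/2$, whose form equals $(q+m)/2\ge0$ on the simplex. Where $q\ge m$, this gives $|\mathrm Dq|\le4^r\varsigma\sqrt q$. The bracket in (7) is then at least

$$-2|s|4^r\varsigma\sqrt q+s^2q\ge-16^r\varsigma^2.$$

With $\sigma'\le\frac14$ and (6), expression (7) is at least $(\frac34\,16^r-2r)\varsigma^2\ge0$. □

### B.2 A quartic with a tiny negative minimum

We use the solid simplex, on which the variables are non-negative and add up to at most one. A polynomial of degree at most four on it becomes a quartic form on the probability simplex in two steps. Add a slack variable, and multiply each monomial by the required power of the sum of all variables. After division by the sum of the absolute values of the original coefficients, the form has an array with entries in $[-1,1]$. We call it the *normalised form*.

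For $N\ge1$, take variables $y_0,\dots,y_N,z,z'$ and put $\alpha=8^{-2^N}$. Define $\mathcal E\ge0$ and the quartic $P_N$ by

$$\mathcal E^2=(y_0-\tfrac18)^2+\sum_{j=1}^N(y_j-y_{j-1}^2)^2+(z-\tfrac1{16})^2+(z'-z-y_{N-1})^2,\qquad P_N=4^{N+2}\mathcal E^2-y_N^2.$$

**Lemma 2: The quartic $P_N$ is barely negative**

On the solid simplex, $P_N\ge-2\alpha^2$. It equals $-\alpha^2$ at a point whose coordinates add up to less than $\frac12$. Wherever $P_N<2\alpha^2$, we have $0<\log(z'/z)<64\sqrt\alpha$.

*Proof.* The point with $\mathcal E=0$ has $y_j=y_j^*:=8^{-2^j}$, and it gives the second claim. On the simplex, $|y_0-y_0^*|\le\mathcal E$ and $|y_j-y_j^*|\le\mathcal E+2|y_{j-1}-y_{j-1}^*|$. Hence $|y_j-y_j^*|\le\Delta:=2^{N+1}\mathcal E$ for every $j$, and

$$P_N\ge4\Delta^2-(\alpha+\Delta)^2\ge2\Delta^2-2\alpha^2.$$

This gives the first claim. If $P_N<2\alpha^2$, then $\Delta<\sqrt2\,\alpha$. Since $\mathcal E\le\Delta/4$ and $y_{N-1}^*=\sqrt\alpha\le\frac18$,

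$$|z'-z-\sqrt\alpha|\le\mathcal E+\Delta<2\alpha\le\tfrac14\sqrt\alpha.$$

So $0<z'-z<2\sqrt\alpha$. Also $z\ge\frac1{16}-\mathcal E>\frac1{32}$, and the last claim follows. □

### B.3 Proof of Theorem 2

We use two published facts.

- Deciding whether integer polynomials of degree at most two have a common zero in the closed unit ball is $\exists\mathbb R$-complete (Schaefer, 2013, Lemma 3.9).
- There is an absolute constant $c$ such that a quartic in $k$ variables, with integer coefficients of at most $\tau$ bits, that is positive on the solid simplex has minimum at least $2^{-\tau2^{ck}}$ there (Jeronimo & Perrucci, 2010).

**Step 1: hardness.** Take a system as in the first fact. Add one variable, and add the equation that the squares of all variables add up to one. The new system, in $k$ variables, has a real solution exactly when the old one has a solution in the ball.

Replace its $i$-th variable by $4ka_i-1$, and let $F(a)$ be the sum of the squares of its polynomials. Every real zero of $F$ has $0\le a_i\le1/(2k)$, so its coordinates add up to at most $\frac12$. Choose $N$ so that $2\alpha^2$ is below the bound of the second fact for $F$. An $N$ of polynomial size suffices.

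Consider $F+P_N$ on the solid simplex in all the variables. If $F$ has a zero, this polynomial takes the value $-\alpha^2$, by Lemma 2. If $F$ has no zero, it is non-negative. Apply Proposition 1 with $r=4$ to its normalised form. The head has a witness in the first case and is $\mathbf I$-admissible in the second. Both problems are therefore $\forall\mathbb R$-hard for the stated class of heads.

**Step 2: membership.** The pair expansion of the Jacobian (Anonymous, 2027, Appendix B.2) reads

$$Z(x)^2J_T(x)=\sum_{\mu<\nu}w_\mu w_\nu e^{(\phi_\mu+\phi_\nu)^\top x}(\xi_\mu-\xi_\nu)(\phi_\mu-\phi_\nu)^\top=\sum_se^{s^\top x}J_s.$$

Here $s$ runs over the distinct pair sums, and each $J_s$ is a rational matrix. Distinct exponentials are linearly independent. So the symmetric $G$ for which $GJ_T$ is symmetric everywhere form the subspace

$$\mathcal L=\{G=G^\top: GJ_s\text{ is symmetric for all }s\}.$$

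A basis of $\mathcal L$ is computable in polynomial time. For a positive-definite $G\in\mathcal L$, we have $GJ_T(x)\succeq0$ exactly when $J_T(x)$ has no negative eigenvalue. Hence the head fails to be admissible exactly when one of the following holds.

(a) The subspace $\mathcal L$ contains no positive-definite matrix. By separation, this means that some $BB^\top$ of trace one is orthogonal to $\mathcal L$.

(b) There are $x$, $v\ne0$ and $\lambda<0$ with $J_T(x)v=\lambda v$.

Condition (a) is an existential sentence. For (b), let $Q$ be a common denominator of the keys, and use the positive variables $e^{x_i/Q}$. Repeated squaring and division define every $e^{s^\top x}$ from them with polynomially many auxiliary variables. So (b) is also an existential sentence of polynomial size. For $\mathbf I$-admissibility, replace (a) by $\mathbf I\notin\mathcal L$. □

### B.4 Proofs of Corollaries 1 and 2

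*Proof of Corollary 1.* Let $N=d-5$, and apply Proposition 1 to the normalised form of $P_N$, which has $N+4$ variables. The head has $4(N+4)^5$ patterns with entries of $O(d)$ bits, and it has a witness by part (iii).

By part (ii) and Lemma 2, every witness has $P_N<2\alpha^2$. Its coordinates for $z$ and $z'$ then differ by $\log(z'/z)\in(0,64\sqrt\alpha)$. If both are rational, the product of their denominators exceeds $2^{3\cdot2^{N-1}-6}$. □

*Proof of Corollary 2.* A symmetric matrix is *copositive* if its quadratic form is non-negative on the non-negative orthant. The cone of copositive $5\times5$ matrices is not a spectrahedral shadow (Bodirsky et al., 2022).

Take the 500 keys of Proposition 1 with $r=2$ and $n=5$, and suppose that their cone is a spectrahedral shadow. Affine preimages and intersections with boxes preserve this property. So the compact set $\mathcal C$ of copositive matrices with entries in $[-1,1]$ has a description

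$$\mathcal C=\{C:\ A_0+A(C)+B(y)\succeq0\text{ for some }y\},$$

with $A$ and $B$ linear. Replace $A_0$ by $\lambda A_0$, with a new variable $\lambda\ge0$. For $\lambda>0$ this describes $\lambda\mathcal C$. For $\lambda=0$ it forces $C$ to be a recession direction of $\mathcal C$, so $C=0$. The copositive cone is then a spectrahedral shadow, a contradiction. □

## C PROOFS FOR SECTION 5

### C.1 Proof of Proposition 2

**Step 1: convexity.** Fix a direction $v$, and write $p_i=y_i/S$ and $|v|_p^2=\sum_ip_iv_i^2$. The function $\lambda=\log S$ satisfies $\mathrm D^2\lambda\ge0$ and $(\mathrm D\lambda)^2+\mathrm D^2\lambda=|v|_p^2$. Since $u=e^{4\lambda}/R^4$,

$$\mathrm D^2\log(1+u)=\frac{16u}{(1+u)^2}(\mathrm D\lambda)^2+\frac{4u}{1+u}\mathrm D^2\lambda\ge\frac{4u}{(1+u)^2}|v|_p^2.\tag{9}$$

The first two derivatives of $\eta=(1+u)^{-2}$ in $\lambda$ are $-8u(1+u)^{-3}$ and $32u(2u-1)(1+u)^{-4}$. Hence

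$$|\mathrm D\eta|\le\frac{8u}{(1+u)^3}|v|_p,\qquad|\mathrm D^2\eta|\le\frac{64u}{(1+u)^3}|v|_p^2.$$

Next, $\mathrm D^2f=\sum_i3y_i(y_i-1)^2v_i^2\ge0$. The bounds $y_i^j\le S^jp_i$ for $j\ge1$ and $2S^2\le S+S^3$ give $|f|\le5(S+S^3)$ and $|\mathrm Df|\le5(S+S^3)|v|_p$. Therefore

$$\mathrm D^2(f\eta)\ge-\frac{400(S+S^3)u}{(1+u)^3}|v|_p^2\ge-\frac{800R^3u}{(1+u)^2}|v|_p^2.$$

The last step uses $S^j=R^ju^{j/4}\le R^3(1+u)$ for $j=1,3$. Adding $200R^3$ times (9) gives $\mathrm D^2h_0\ge0$.

**Step 2: the head.** Let $Q=R^4+S^4$. Each $\partial_ih_0$ is a polynomial in $y$ of degree at most 12, divided by $Q^3$. Multiply numerator and denominator by $(1+S)^3$. The new denominator contains every monomial of degree at most 15 with a positive coefficient, so Lemma 1(iii) applies.

**Step 3: the approximation.** We have $\partial_if-1=(y_i-1)^3$, and

$$h_0-\Big(f-\sum_ix_i\Big)=f(\eta-1)+200R^3\log(1+u).$$

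On the stated region, $u\le16n^4/R^4\le16$. The partial derivatives of $u$ of order at most two are at most $16u$. So those of $\eta-1$ and of $\log(1+u)$ are $O(u)$, while those of $f$ are $O(n)$. The right side and its partial derivatives of order at most two are thus $O((n+R^3)u)=O(n^4/R)$. □

### C.2 Proof of Theorem 3

By adding isolated vertices, we may assume that the number $n$ of vertices is at least $k$ and exceeds a large absolute constant. Instances in which $k$ exceeds the original number of vertices are mapped to a constant head.

**Step 1: the head.** Let $A$ be the adjacency matrix and $\omega$ the clique number. Motzkin & Straus (1965) show that the minimum of $1-p^\top Ap$ on the simplex is $1/\omega$. Take $q(p)=p^\top Cp$ with

$$C_{ij}=1-A_{ij}-\frac1{k-1}\in[-1,1].$$

Put $R=n^{20}$, $L=480n^5$ and $t_0=-\lceil\log(8n^2)\rceil$, and let $T$ be the gradient of

$$H(x,t)=nR^2h_0(x/R)+L\,h_q(x/R,t)+t_0t.$$

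By Lemma 1 and Propositions 1 and 2, $T$ is a rational head with $O(n^{18})$ patterns, computable in polynomial time. If $\omega<k$, then $q\ge0$ on the simplex. So $H$ is convex and $T$ is $\mathbf I$-admissible.

From now on, let $W$ be a clique of size $k$. By (5), in the coordinates $X=x/R$ the update is

$$X'=n\nabla h_0(X)+R^{-2}L\,\nabla_Xh_q(X,t),\qquad t'=t_0+LF,\qquad F=\sigma\big(q+\sigma(1-q)\big).$$

**Step 2: the state holds the clique.** Let $X_i^*=0$ for $i\in W$ and $X_i^*=-n$ otherwise. Let $U$ be the box $\|X-X^*\|_\infty\le n^{-3}$.

The keys and patterns of $\nabla h_q$ have bounded entries, so the first and second partial derivatives of $h_q$ are $O(1)$. By Proposition 2, on $U\times\mathbb R$ the difference between $X_i'$ and $g(X_i):=n(e^{X_i}-1)^3$ is $O(n^{-15})$, and so are its first partial derivatives.

Within $n^{-3}$ of $0$, we have $g=O(n^{-8})$ and $g'=O(n^{-5})$. Within $n^{-3}$ of $-n$, both $g+n$ and $g'$ are $O(ne^{-n})$. Hence $X'\in U$ for every $t$. Moreover, if a tangent vector $(v,s)$ has image $(v',s')$, then

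$$\|v\|_\infty\le1\ \text{ and }\ |s|\le16L^2\quad\Longrightarrow\quad\|v'\|_\infty=O(n^{-5})\le\tfrac12.\tag{10}$$

**Step 3: the last coordinate alternates.** At the uniform distribution on $W$, the form $q$ equals $-1/(k(k-1))\le-n^{-2}$. For $X\in U$, the vector $\operatorname{softmax}X$ is within $O(n^{-3})$ of that distribution in $\ell_1$. Since $q$ is 2-Lipschitz in $\ell_1$ on the simplex, we get $-1\le q\le-\gamma$ on $U$, where $\gamma=1/(2n^2)$.

For $t\le t_0$ we have $\sigma\le\gamma/4$. On $U\times(-\infty,t_0]$ this gives

$$-\sigma\le F\le-\tfrac12\gamma\sigma,\qquad|\partial_tF|=\sigma'\,|q+2\sigma(1-q)|\le\sigma,\qquad|\mathrm DF|\le\|v\|_\infty.\tag{11}$$

The last bound uses $\partial F/\partial q=\sigma'\le\frac14$ and $|\mathrm Dq|\le2\|v\|_\infty$, which follows from (6).

Consider the disjoint intervals $I=[t_0-1,t_0]$ and $I'=[t_0-L,t_0-n]$. On $I$ we have $\sigma\ge e^t/2\ge\gamma/60$. So $-L\le LF\le-L\gamma^2/120=-n$, and $t'\in I'$. On $I'$ we have $\sigma\le e^{-n}$. So $-1\le LF\le0$, and $t'\in I$. Thus $T$ sends $U\times I$ into $U\times I'$, and $U\times I'$ into $U\times I$.

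**Step 4: the cycle attracts.** Give the two boxes the norms

$$\|(v,s)\|_I=\max\Big(\|v\|_\infty,\frac{|s|}{4L}\Big),\qquad\|(v,s)\|_{I'}=\max\Big(\|v\|_\infty,\frac{|s|}{16L^2}\Big).$$

By (11), a unit tangent vector on $U\times I$ has an image with $|s'|\le L+4L^2\le8L^2$. A unit tangent vector on $U\times I'$ has an image with $|s'|\le L+16L^3e^{-n}\le2L$. Together with (10), this shows that $T$ is $\frac12$-Lipschitz from each box to the other.

So $T^2$ is a contraction of $U\times I$. Its fixed point has period exactly two under $T$, because the boxes are disjoint. The derivative of $T^2$ there has norm at most $\frac14$, so the orbit attracts an open neighbourhood.

Finally, no function can fall strictly at both steps of this orbit. The last claims of the theorem follow because the clique problem is NP-complete. □

## D RELATED WORK

**Hardness of convexity.** Deciding convexity is NP-hard for quartic polynomials (Ahmadi et al., 2013) and for cubics on a box (Ahmadi & Hall, 2020). These are the closest antecedents of Theorems 1 and 2. They concern polynomial gradient maps. A head is bounded, and its curvature decays exponentially along most rays. Our constructions must keep the potential convex where that curvature vanishes, which is the role of the guards, of inequality (8) and of the cutoff in (2).

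**Hardness for networks.** Porat (1989) proves hardness results on stability and looping for binary networks with asymmetric weights. In Theorem 3 the state is continuous, the Jacobian is symmetric, and the instances without a cycle carry a constant-metric energy. Ataei (2026) shows that bounding the output of attention is NP-hard when a query and a key vary together in boxes. There the bilinear score creates the difficulty. Here the keys are fixed and the scores are affine in the query.

**Borrowed tools.** Admissibility, the pair expansion and the eigenvalue test are due to Anonymous (2027). The two-key factor in Theorem 1 extends the parallelogram family of that paper. Calafiore et al. (2020) study differences of log-sum-exps as approximators. The hardness of copositivity is due to Murty & Kabadi (1987). Inequality (8) is a version, for the softmax variance, of the inequality of Glaeser (1963). Non-negativity of bounded-degree polynomials on a bounded domain is known to be $\forall\mathbb R$-hard (Schaefer & Štefankovič, 2024). We rederive the variant that we need by the standard device of repeated squaring. The new contributions are the embeddings of these problems into a single softmax head and the lower bounds that follow from them.
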